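# Rank Tests under Unknown Self-Masking and Measurement Distortion in Linear Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-variable causal discovery reads structure from the ranks of covariance blocks. Tests based on pairwise covariances can fail when a value affects its own chance of being recorded. We study a Gaussian vector whose coordinates pass independently through unknown channels, which may combine self-masking, nonlinear distortion and non-Gaussian noise. Each channel is assumed to be complete and to admit an unbiased estimate of its input with finite variance. We prove that the pairwise laws determine the correlations exactly up to one scale factor per variable. Hence every rank between disjoint sets is identified. Under smoothness, uniqueness and genericity conditions, the unbiased estimates can be learned from pairs, and the resulting rank test is first-order equivalent to an oracle test that knows them. Given bounds on smoothness and conditioning, a second test controls Type-I error in finite samples on the whole null and detects violations at the optimal rate $N^{-1/2}$. It also covers overlapping queries whose shared variables are free of noise.

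## 1 Introduction and Related Work

In a linear Gaussian causal model, a low-rank covariance block reveals a bottleneck in the graph, possibly a latent one (Sullivant et al., 2010). Several discovery algorithms rest on this fact (Silva et al., 2006; Huang et al., 2022; Dong et al., 2024). Anonymous (2027) introduced MART, a rank test that uses incomplete rows when data are missing completely at random (MCAR), and left other mechanisms open.

A central open case is *self-masking*, in which an income, a symptom or an expression level is missing because of its own value. Recorded values may also be noisy, and reported on a scale on which the causal model is not linear. Existing methods address parts of this problem.

For self-masking, Bhattacharyya et al. (2025) estimate a Gaussian when the mechanism is known. Li et al. (2023) identify the unmasked law under a completeness condition, but use parametric working models for inference and do not remove noise or distortion. For nonlinear measurement, Ying et al. (2025) test a necessary condition for a single latent factor. Li et al. (2026) obtain general ranks from density Hessians when conditional log-density derivatives are affine in the latent variables, a condition that non-Gaussian noise generally violates. Appendix F gives further comparisons and credits the tools used here.

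We show that ranks can be recovered with no parametric model for the masking, the distortion or the noise. Throughout, the underlying vector is Gaussian and each coordinate is corrupted separately.

- **Identification (Thm. 1).** For complete channels that admit an unbiased estimate with finite variance, the only ambiguity is the one that Gaussian measurement error already causes. Pairwise laws identify all ranks between disjoint sets.
- **Oracle equivalence (Thm. 2).** Under smoothness, uniqueness and genericity conditions, one fit to pairwise moments serves all disjoint queries. At a null of exact rank, MART on the decoded data has the null law and local power of its oracle version.
- **Finite-sample testing (Thm. 3).** Given bounds on smoothness and conditioning, an eigenvalue test is valid at every null rank and has power at rate $N^{-1/2}$. Shared variables are allowed if they are free of noise. The rate is optimal, and some quantitative bound is necessary (Prop. 1).

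## 2 Preliminaries

### 2.1 Problem Setting

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^M$, where $\Sigma$ is a positive definite correlation matrix. For index sets $A,B$, write $a=|A|$ and $C=A\cap B$. We test

$$\operatorname{rank}(\Sigma_{A,B})\le r\quad\text{against}\quad\operatorname{rank}(\Sigma_{A,B})>r,\qquad |C|\le r<\min(|A|,|B|).$$

We observe $N$ i.i.d. copies of a vector of *records* $(O_1,\dots,O_M)$. A record may equal NA. The conditional law of $O_i$ given $X_i$ is its *channel*. Channels are unknown and may differ between variables, so standardizing $X$ loses no generality.

**Assumption 1 (Regular channels).** *Given $X$, the records are independent, and the law of $O_i$ depends only on $X_i$. Moreover:*

- *(R1) Completeness: if $k(X_i)\in L^2$ and $\mathbb E[k(X_i)\mid O_i]=0$, then $k=0$.*
- *(R2) There is a **decoder**, an unknown function $b_i$ with $b_i(O_i)\in L^2$ and $\mathbb E[b_i(O_i)\mid X_i]=X_i$.*

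An oracle that knew the decoders could test disjoint queries directly, since $\mathbb E[b_i(O_i)b_j(O_j)]=\Sigma_{ij}$ for $i\neq j$.

**Example 1.** Let $Y_i=F_i(X_i+\xi_i)$, where $F_i$ is any injective Borel map and $\xi_i$ is any independent centered noise. Record $Y_i$ with probability $\pi_i(Y_i)>0$, and record NA otherwise. This channel is regular whenever $\mathbb E[(X_i+\xi_i)^2/\pi_i(Y_i)]<\infty$ (Appendix A). No smoothness or monotonicity is needed.

**Notation.** We write $H_n$ for the orthonormal Hermite polynomials, $\sigma_k$ for the $k$th largest singular value, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Mehler's formula states that $\mathbb E[H_n(X_j)\mid X_i]=\Sigma_{ij}^nH_n(X_i)$ (Lancaster, 1957).

### 2.2 What Ranks Reveal about the Graph

Suppose $X$ is a subvector of a linear Gaussian acyclic model. For generic parameters, $\operatorname{rank}(\Sigma_{A,B})$ equals the smallest total size of a pair of sets that t-separates $A$ from $B$ (Sullivant et al., 2010). Disjoint queries include all tetrad constraints. Overlapping queries include conditional independences.

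### 2.3 Existing Rank Tests and the Self-Masking Problem

Let four variables have common correlation $\rho\in(0,1)$, so that $\Sigma_{\{1,2\},\{3,4\}}$ has rank one. Record $X_1$ and $X_3$ each with probability $e^{-cx^2/2}$ at value $x$, where $0<c<1$, and always record the others. The pairwise covariance block converges to

$$\begin{pmatrix}\rho/\{(1+c)^2-c^2\rho^2\}&\rho/(1+c)\\ \rho/(1+c)&\rho\end{pmatrix}.$$

This matrix has rank two, so correcting the sampling variance cannot repair the test.

**Why a fixed transformation does not suffice.** If $\mathbb E[f_i(O_i)\mid X_i]=\sum_n\beta_{in}H_n(X_i)$, Mehler's formula gives

$$\operatorname{Cov}\big(f_i(O_i),f_j(O_j)\big)=\sum_{n\ge1}\Sigma_{ij}^n\beta_{in}\beta_{jn},\qquad i\ne j. \tag{1}$$

The rank constraint sits in the term $n=1$. We must isolate that term without knowing any coefficient $\beta_{in}$.

## 3 Rank Testing through Unknown Channels

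### 3.1 What the Records Determine

**Theorem 1 (Exact identification).** *For positive definite correlation matrices $\Sigma$ and $\Sigma'$, the following are equivalent.*

- *(a) Each can be equipped with regular channels so that all pairs $(O_i,O_j)$ have the same law in the two models.*
- *(b) Each can be equipped with regular channels so that the whole record vector has the same law in the two models.*
- *(c) There are nonzero $d_1,\dots,d_M$ with $\Sigma'_{ij}=d_id_j\Sigma_{ij}$ for all $i\ne j$.*

**Corollary 1.** *Under Assumption 1, the pairwise laws determine $\operatorname{rank}(\Sigma_{A,B})$ for all disjoint $A,B$.*

Thus a discovery procedure that uses only disjoint rank queries keeps its population guarantees. Overlapping queries need a further assumption. For a chain $X_1\to X_2\to X_3$, taking $0<d_2<1$ and $d_1=d_3=1$ destroys the vanishing partial correlation.

### 3.2 Learning the Decoders Once

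Choose feature maps $\psi_i$ into separable Hilbert spaces $\mathcal H_i$, and write $f(o)=\langle f,\psi_i(o)\rangle$. We assume throughout that the features are scaled so that $\mathbb E\|\psi_i(O_i)\|^4\le1$. For a matrix $\Gamma$, define its *tetrad spread*

$$\tau(\Gamma)=\max_{i,j,k,l\text{ distinct}}\left|\log\left|\frac{\Gamma_{ik}\Gamma_{jl}}{\Gamma_{il}\Gamma_{jk}}\right|\right|,$$

with $\tau=\infty$ if an off-diagonal entry vanishes.

**Assumption 2.**

- *(i) Smoothness: $b_i$ lies in a known compact set $\mathcal D_i\subset\mathcal H_i\setminus\{0\}$.*
- *(ii) Uniqueness: the map $P_if=\mathbb E[f(O_i)\mid X_i]$ from $\mathcal H_i$ to $L^2(X_i)$ is injective and has dense range.*
- *(iii) Genericity: $M\ge4$ and $0<\tau(\Sigma)<\infty$.*

Condition (iii) concerns the whole matrix, so the queried tetrads may vanish. It excludes zero correlations and the pure one-factor model. Section 3.3 covers both.

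Let $\widehat W_{ij}:\mathcal H_j\to\mathcal H_i$ be the sample cross-covariance operator of the features. For $f\in\mathcal D=\prod_i\mathcal D_i$, let $\bar f_i$ and $\widehat\Gamma(f)$ be the sample means and covariance matrix of the variables $f_i(O_i)$. Define

$$\widehat Q(f)^2=\sum_i\bar f_i^{\,2}+\sum_i\ \min_{\|u\|=1,\ s}\ \sum_{j\ne i}\|\widehat W_{ij}f_j-s_ju\|^2. \tag{2}$$

Each inner minimum is a rank-one approximation, given by an SVD. The population criterion vanishes at the decoders. It also vanishes at unbiased estimates of any common higher Hermite polynomial, and the tetrad spread removes these solutions:

1. Compute $\widehat\tau=\inf\{\tau(\widehat\Gamma(f)):f\in\mathcal D,\ \widehat Q(f)\le N^{-1/3}\}$.
2. Let $\widehat f$ minimize $\widehat Q$, to within $N^{-1/2}$, over $f\in\mathcal D$ with $\tau(\widehat\Gamma(f))\le\frac32\widehat\tau$. If this set is empty, choose any $\widehat f\in\mathcal D$.

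We then apply MART to the decoded columns. MART estimates the asymptotic covariance of the sample block by a matrix $\widehat V$ of fourth moments. It fits $\widehat\Omega_B\otimes\widehat\Omega_A$ to $\widehat V$ in Frobenius norm and computes

$$\mathsf T=N\min_{\operatorname{rank}Z\le r}\big\|\widehat\Omega_A^{-1/2}(\widehat\Gamma_{A,B}-Z)\widehat\Omega_B^{-1/2}\big\|_F^2.$$

The reference law is a weighted sum of $\chi^2_1$ variables. Its weights come from projecting $\widehat V$ on the trailing singular directions.

**Theorem 2 (Oracle equivalence).** *Let Assumptions 1 and 2 hold.*

*(a) There are random $\widehat d_i$, with $\widehat d_i$ and $1/\widehat d_i$ bounded in probability, such that $\|\widehat f_i-\widehat d_ib_i\|=o_P(1)$ and*

$$\widehat\Gamma_{ij}(\widehat f)=\widehat d_i\widehat d_j\,\widehat\Gamma_{ij}(b)+o_P(N^{-1/2}),\qquad i\ne j.$$

*(b) Let $A,B$ be disjoint with $\operatorname{rank}(\Sigma_{A,B})=r$. Apply MART to the columns $\widehat f_i(O_i)$ divided by their sample standard deviations, and to the oracle columns $b_i(O_i)/\|b_i(O_i)\|_2$. Suppose the Kronecker fit is continuous, with positive definite factors, at the limit of the oracle's $\widehat V$. Then the two statistics differ by $o_P(1)$, and so do their reference weights. The same holds along alternatives $\Sigma+O(N^{-1/2})$ with the channels fixed.*

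The theorem requires no sample splitting and no convergence rate for $\widehat f$. The reason is that criterion (2) forces the bias from estimating the decoders to act as a rescaling, and rescaling preserves rank.

### 3.3 A Finite-Sample Test on the Whole Null

We now drop Assumption 2 and allow $C\neq\emptyset$. We require each shared variable to follow Example 1 with $\xi_c=0$, so it may still be distorted and self-masked. Let $J$ indicate that all shared variables are recorded, with $J=1$ if $C=\emptyset$, and put $q=\mathbb EJ$.

Write $\psi_i=\psi_i(O_i)$ for $i\in A\setminus C$. For $c\in C$ write $\psi_c=\psi_c(Y_c)$, which is used only when $J=1$. Let $\psi_B=\psi_B(O_B)$ be a joint feature in a separable Hilbert space $\mathcal H_B$. The norms of all these features are assumed to have fourth moment at most one.

**Assumption 3 (Quantitative regularity).** *For a known $K\ge2$:*

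- *(i) The eigenvalues of $\Sigma_{A\cup B,A\cup B}$ lie in $[1/K,K]$.*
- *(ii) For $i\in A$, there is $b_i\in\mathcal H_i$ with $\|b_i\|\le K$ and $\mathbb E[\langle b_i,\psi_i\rangle\mid X_i]=X_i$.*
- *(iii) Every linear form $p(X_B)$ equals $q\,\mathbb E[Jh(O_B)\mid X]$ for some $h\in\mathcal H_B$ with $\|h\|\le K\|p\|_2$.*

Appendix A gives concrete feature spaces for Example 1. Set $\delta=\sqrt{8a/(\alpha N)}$ and, summing over pairs of rows, define

$$\widehat W_i=\frac1{N(N-1)}\sum_{s<t}J_sJ_t\,(\psi_{B,s}-\psi_{B,t})\otimes(\psi_{i,s}-\psi_{i,t}).$$

For each $I$ with $C\subset I\subseteq A$ and $|I|=r+1$, let

$$\mathsf T_I=\inf_{f}\ \frac{\delta^{-2}\big\|\sum_{i\in I}\widehat W_if_i\big\|^2+\sum_{i\in I}\|f_i\|^2}{\sum_{i\in I\setminus C}\|\widehat W_if_i\|^2/\|\widehat W_i\|^2}. \tag{3}$$

Put $\mathsf T_I=0$ if some $\widehat W_i$ in the denominator is zero. The statistic is small when functions of single records are each associated with $O_B$ but their associations cancel. **The test rejects if $\max_I\mathsf T_I>18K^6$.** Each $f_i$ can be restricted to the span of the sample features, so (3) is a generalized eigenvalue problem of size at most $(r+1)N$.

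**Theorem 3 (Finite-sample level and power).** *In this setting, let Assumptions 1 and 3 hold, with $N\ge2$ and $0<\alpha<1$.*

*(a) If $\operatorname{rank}(\Sigma_{A,B})\le r$, the test rejects with probability at most $\alpha$.*

*(b) Suppose Assumption 3(iii) also holds, with a constant $L\ge1$ in place of $K$, for centered polynomials of degree at most $m=\lceil K\log(288K^{10})\rceil$. Then the test rejects with probability at least $1-\alpha$ whenever*

$$\sigma_{r+1}(\Sigma_{A,B})\ge30\,aK^7L\sqrt{\frac{8a}{\alpha N}}.$$

Part (a) includes ranks below $r$ and arbitrarily weak correlations. In part (b), the degree $m$ does not grow with $N$, which is why the rate is parametric.

**Corollary 2 (Many queries).** *Consider a family of queries with $|A|,|B|\le k$ that satisfy the regularity conditions of Theorem 3(b) with common $K,L$. Suppose all nonzero singular values of the queried blocks are at least $\lambda$. Then $N=O(\lambda^{-2}\log(M/\alpha))$ rows suffice to answer all queries correctly with probability $1-\alpha$. The constant depends only on $k,K,L$.*

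### 3.4 Optimality of the Rate and the Need for a Bound

**Proposition 1.** *(a) Fix a query, any known channels, and $0<\theta\le1/2$. There are a null matrix and an alternative with $\sigma_{r+1}(\Sigma_{A,B})=\theta$, both with spectrum in $[1/2,3/2]$, under which the rejection probabilities of any test differ by at most $\theta\sqrt{N/2}$.*

*(b) Let the records be real-valued, let $A,B$ be disjoint, and let $r\ge1$. Suppose a test has level $\alpha$ for all null matrices and all regular channels. Then it rejects with probability at most $\alpha$ under every law on $\mathbb R^M$ that has a density.*

## 4 Conclusion

For a Gaussian vector observed through regular coordinatewise channels, unknown self-masking and distortion create no ambiguity beyond that of Gaussian measurement error. Under the further conditions above, ranks can be tested with oracle calibration, or with finite-sample guarantees at the parametric rate.

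Our model does not contain that of MART, which allows non-Gaussian vectors and dependent MCAR masks. Finite-valued records are never regular, and Example 1 excludes hard detection limits. Criterion (2) is nonconvex, the constants in Theorem 3 are conservative, and we report no experiments.

## A Verifying the Assumptions

**Regularity of Example 1.** We drop the index $i$. The decoder is $b(y)=F^{-1}(y)/\pi(y)$, with $b(\mathrm{NA})=0$.

Suppose $\mathbb E[k(X)\mid O]=0$. Then $\mathbb E[k(X)\pi(Y)u(Y)]=0$ for all bounded $u$. Since $\pi>0$ and $F$ is injective, $\mathbb E[k(X)\mid X+\xi]=0$. Hence $\mathbb E[k(X)e^{\mathrm itX}]\,\mathbb Ee^{\mathrm it\xi}=0$ for all real $t$. The second factor is nonzero near zero and the first is entire. So the first vanishes identically, and $k=0$.

**Feature spaces.** Suppose also that $F$ is a bi-Lipschitz bijection of $\mathbb R$, that $\xi$ is sub-Gaussian, and that $\pi$ is logistic with absolute slope less than $\nu$. Let $\mathcal H_i$ consist of functions with $f(\mathrm{NA})=0$ and $f(y)/\cosh(\nu y)$ in the Sobolev space $H^1(\mathbb R)$. Then $\|\psi_i(y)\|$ is proportional to $\cosh(\nu y)$, so its fourth moment is finite and can be scaled to one. For every polynomial $p$, this space contains $p\circ F^{-1}$ and $(p\circ F^{-1})/\pi$.

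The map $p\mapsto\mathbb Ep(\cdot+\xi)$ is a bijection on polynomials. Hence every power $X_i^n$, $n\ge0$, has an unbiased estimate in $\mathcal H_i$. Take $\mathcal H_B=\bigotimes_{j\in B}(\mathbb R\oplus\mathcal H_j)$. Products of these estimates give Assumption 3 and the polynomial condition of Theorem 3(b), with finite constants.

The completeness argument, applied to smooth compactly supported $u$, shows that $P_i$ has dense range. The map $P_i$ is injective if $\xi=0$. It is also injective for Gaussian $\xi$, by completeness of the Gaussian location family.

## B Identification from Pairwise Laws

*Proof of Theorem 1.* Clearly (b) implies (a). Given (c), choose $c>\max(1,d_1^2,\dots,d_M^2)$. Add independent Gaussian noise of variance $c-d_i^2$ to $d_iX_i$, and of variance $c-1$ to $X_i'$. The resulting vectors have the same Gaussian law, and the channels are regular by Example 1. This gives (b).

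Now assume (a), and use primes for the second model.

**Step 1: the zero patterns agree.** Since $\Sigma_{ij}=\operatorname{Cov}(b_i(O_i),b_j(O_j))$, we have $\Sigma_{ij}=0$ exactly when $O_i$ and $O_j$ are independent. So both matrices have the same graph of nonzero off-diagonal entries. It suffices to treat one connected component with at least two vertices.

**Step 2: apply the second model's decoders in the first model.** The marginal laws agree, so $b_j'(O_j)$ is centered and square-integrable in both models. Write

$$\mathbb E[b_j'(O_j)\mid X_j]=\sum_{n\ge1}\beta_{jn}H_n(X_j),\qquad \mu_i(O_i)=\mathbb E'[X_i'\mid O_i].$$

For an edge $ij$, computing $\mathbb E[b_j'(O_j)\mid O_i]$ in each model gives

$$\Sigma'_{ij}\,\mu_i(O_i)=\mathbb E\Big[\sum_{n\ge1}\Sigma_{ij}^n\beta_{jn}H_n(X_i)\ \Big|\ O_i\Big].$$

Thus $\mu_i(O_i)=\mathbb E[k_i(X_i)\mid O_i]$ for some $k_i=\sum_{n\ge1}\kappa_{in}H_n\in L^2$. By (R1), $k_i$ is unique, so it does not depend on the neighbor $j$. For both orientations of every edge,

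$$\Sigma_{ij}^n\beta_{jn}=\Sigma'_{ij}\kappa_{in},\qquad n\ge1. \tag{4}$$

**Step 3: a quantity constant along edges.** Multiplying (4) by $\Sigma'_{ij}\kappa_{jn}=\Sigma_{ij}^n\beta_{in}$ gives $\beta_{jn}\kappa_{jn}=\beta_{in}\kappa_{in}$. By connectedness, this product is a constant $c_n$ on the component. Parseval's identity gives

$$\sum_nc_n=\mathbb E[b_i'(O_i)k_i(X_i)]=\mathbb E[b_i'(O_i)\mu_i(O_i)]=\mathbb E'[b_i'(O_i)X_i']=1.$$

Choose $n$ with $c_n>0$, and put $u_i=\beta_{in}/\sqrt{c_n}\ne0$. Then (4) becomes $\Sigma'_{ij}=u_iu_j\Sigma_{ij}^n$. Exchanging the models gives $\Sigma_{ij}=v_iv_j(\Sigma'_{ij})^{n'}$ for some $n'\ge1$ and nonzero $v_i$.

**Step 4: remove the power.** If $n=1$ we are done. Otherwise, with $w_i=v_iu_i^{n'}$, every edge satisfies

$$\Sigma_{ij}=w_iw_j\Sigma_{ij}^{nn'}.$$

Hence $|\Sigma_{ij}|=t_it_j$, where $t_i=|w_i|^{-1/(nn'-1)}$.

If $n$ is odd, then $\Sigma_{ij}^{n-1}=(t_it_j)^{n-1}$. If $n$ is even, the display shows that $\Sigma_{ij}$ has the sign of $w_iw_j$. Giving $t_i$ the sign of $w_i$ then yields the same identity. In both cases, (c) holds with $d_i=u_it_i^{n-1}$. ∎

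Corollary 1 follows because nonzero row and column scalings preserve rank.

## C Decoder Estimation and Oracle Equivalence

*Proof of Theorem 2.* Let $W_{ij}$, $Q$ and $\Gamma$ be the population quantities, and put $z_i=P_i^*H_1$. If $P_jf_j=\sum_n\beta_{jn}H_n$, then (1) gives

$$W_{ij}f_j=P_i^*\sum_{n\ge1}\Sigma_{ij}^n\beta_{jn}H_n,\qquad W_{ij}b_j=\Sigma_{ij}z_i,\qquad\langle b_i,z_i\rangle=1. \tag{5}$$

In particular, $Q(b)=0$.

**Step 1: the zeros of $Q$.** Let $f\in\mathcal D$ satisfy $Q(f)=0$. Each $f_j$ is nonzero and centered, and $P_j$ is injective, so $(\beta_{jn})_{n\ge1}\ne0$. The map $P_i^*$ is also injective. Therefore, for each $i$, the sequences $(\Sigma_{ij}^n\beta_{jn})_{n\ge1}$ with $j\ne i$ are nonzero and proportional. It follows that all the sequences $(\beta_{jn})_{n\ge1}$ have the same support.

For distinct $i,j,k,l$, the ratios

$$\frac{\Sigma_{ik}^n\beta_{kn}}{\Sigma_{il}^n\beta_{ln}}\qquad\text{and}\qquad\frac{\Sigma_{jk}^n\beta_{kn}}{\Sigma_{jl}^n\beta_{ln}}$$

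are constant on this support. So is their quotient $\{\Sigma_{ik}\Sigma_{jl}/(\Sigma_{il}\Sigma_{jk})\}^n$. Since $\tau(\Sigma)>0$, the support is a single integer $n$. Hence

$$\Gamma_{ij}(f)=\Sigma_{ij}^n\beta_{in}\beta_{jn}\ne0,\qquad\tau(\Gamma(f))=n\,\tau(\Sigma).$$

If $n=1$, injectivity gives $f_i=\beta_{i1}b_i$.

**Step 2: consistency.** The fourth-moment bound gives $\|\widehat W_{ij}-W_{ij}\|=O_P(N^{-1/2})$, and the same rate for the feature means. Distance to the set of collinear tuples is 1-Lipschitz. Thus $\widehat Q-Q$ and $\widehat\Gamma-\Gamma$ are $O_P(N^{-1/2})$, uniformly on $\mathcal D$.

By compactness, $\{\widehat Q\le N^{-1/3}\}$ lies within distance $o_P(1)$ of the zero set of $Q$. It contains $b$ with probability tending to one. The function $\tau\circ\Gamma$ is continuous near this compact zero set, so Step 1 gives $\widehat\tau\to\tau(\Sigma)$ in probability.

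Consequently, with probability tending to one, $b$ is feasible in the second stage and a neighborhood of the zeros with $n\ge2$ is not. So $\widehat Q(\widehat f)=O_P(N^{-1/2})$, and $\widehat f$ approaches the zeros with $n=1$.

Put $d_i=\langle\widehat f_i,z_i\rangle$. Since $\mathcal D_i$ is compact and excludes zero, $d_i$ and $1/d_i$ are $O_P(1)$. We may therefore write

$$\widehat f_i/d_i=b_i+e_i,\qquad\|e_i\|=o_P(1),\qquad\langle e_i,z_i\rangle=0.$$

**Step 3: the bias is a rescaling.** By (5), $\langle b_i,W_{ij}e_j\rangle=\langle e_i,W_{ij}b_j\rangle=0$. Therefore

$$\widehat\Gamma_{ij}(b+e)=\widehat\Gamma_{ij}(b)+\langle e_i,W_{ij}e_j\rangle+o_P(N^{-1/2}). \tag{6}$$

The bound on $\widehat Q(\widehat f)$ provides unit vectors $u_i$ and scalars $s_{ij}=O_P(1)$ with

$$\Sigma_{ij}z_i+W_{ij}e_j=s_{ij}u_i+O_P(N^{-1/2}).$$

Taking inner products with $b_i$ and with $e_i$ gives

$$\Sigma_{ij}=s_{ij}\langle b_i,u_i\rangle+O_P(N^{-1/2}),\qquad\langle e_i,W_{ij}e_j\rangle=s_{ij}\langle e_i,u_i\rangle+o_P(N^{-1/2}).$$

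Since $\Sigma_{ij}\ne0$, the first equation shows that $1/\langle b_i,u_i\rangle=O_P(1)$. With $\eta_i=\langle e_i,u_i\rangle/\langle b_i,u_i\rangle=o_P(1)$, we obtain

$$\langle e_i,W_{ij}e_j\rangle=\Sigma_{ij}\eta_i+o_P(N^{-1/2}).$$

The left side is symmetric in $i,j$, so $\eta_i-\eta_j=o_P(N^{-1/2})$. Also, $\widehat\Gamma_{ij}(b)=\Sigma_{ij}+O_P(N^{-1/2})$. Hence the right side of (6) equals $(1+\eta_1)\widehat\Gamma_{ij}(b)+o_P(N^{-1/2})$. Part (a) follows with $\widehat d_i=d_i|1+\eta_1|^{1/2}$.

**Step 4: the test.** After the standardizations in (b), the scale factors in (a) are $\pm1+o_P(1)$. MART is unchanged by sign changes of columns, so we may take them to be $1+o_P(1)$.

Norm consistency and the fourth-moment bound show that the two matrices $\widehat V$ differ by $o_P(1)$. Their Kronecker fits therefore have the same positive definite limit. The set of matrices of rank at most $r$ is invariant under row and column scaling, so the scale factors can be moved into the weights. Writing $\mathsf T^o$ for the oracle statistic, part (a) gives

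$$\sqrt{\mathsf T}=(1+o_P(1))\sqrt{\mathsf T^o}+o_P(1).$$

Under the null, $\mathsf T^o=O_P(1)$, so $\mathsf T-\mathsf T^o=o_P(1)$. At rank exactly $r$, the trailing singular subspaces are continuous in the block. Hence the reference weights also differ by $o_P(1)$.

Finally, with the channels fixed, the likelihood ratio of $(X,O)$ is that of $X$. The alternatives $\Sigma+O(N^{-1/2})$ are therefore contiguous, and the $o_P(1)$ statements persist. ∎

## D Finite-Sample Level and Power

*Proof of Theorem 3.* Let $W_i=\mathbb E\widehat W_i$. Write $Wf=\sum_iW_if_i$ and $\|f\|^2=\sum_i\|f_i\|^2$, and define $\widehat W$ likewise.

**Step 1: sampling error.** The operator $\widehat W$ is a U-statistic of order two. By Cauchy–Schwarz, its kernel has expected squared Hilbert–Schmidt norm at most $\frac14\cdot a\cdot4\cdot4=4a$. The variance of such a U-statistic is at most $2/N$ times that of its kernel (Hoeffding, 1948). Applying this coordinatewise gives $\mathbb E\|\widehat W-W\|_{HS}^2\le8a/N$.

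By Markov's inequality, $\|\widehat W-W\|\le\delta$ with probability at least $1-\alpha$. We work on this event.

**Step 2: population bounds.** For $h\in\mathcal H_B$, put

$$\Phi h=\mathbb E\big[J\{qh(O_B)-\mathbb E[Jh(O_B)]\}\mid X\big].$$

This is a centered function of $X_B$, and $\|\Phi h\|_2\le\|h\|$. For $f_i\in\mathcal H_i$, write $g_i=\mathbb E[\langle f_i,\psi_i\rangle\mid X_i]=\sum_n\beta_{in}H_n(X_i)$, so that $\sum_n\beta_{in}^2\le\|f_i\|^2$. Then

$$\langle h,W_if_i\rangle=\mathbb E[g_i\,\Phi h]. \tag{7}$$

For $i\notin C$, this follows from conditional independence. For $i\in C$, it holds because $\psi_i$ is a function of $X_i$. Note also that $\Phi h=p$ whenever $h$ represents a centered polynomial $p$ as in Assumption 3(iii).

Let $v_i=\Sigma_{B,B}^{-1/2}\Sigma_{B,i}$, $G_{ij}=v_i^{\mathsf T}v_j$ and $\gamma_i=\|v_i\|\le1$. For $i\in A\setminus C$, we have $1-\gamma_i^2=\operatorname{Var}(X_i\mid X_B)\ge1/K$.

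By Mehler's formula, $p_{in}=\mathbb E[H_n(X_i)\mid X_B]$ is a polynomial of degree at most $n$, and $\mathbb E[p_{in}p_{jn'}]=G_{ij}^n\mathbf 1\{n=n'\}$. Thus (7) gives

$$\|W_if_i\|^2\le\sum_{n\ge1}\gamma_i^{2n}\beta_{in}^2,\qquad\|W_ib_i\|\ge\frac{\gamma_i}{K},\qquad\frac{\gamma_i}{K^2}\le\|W_i\|\le\gamma_i. \tag{8}$$

The middle inequality uses the function $h$ that represents $p_{i1}$.

For $\omega\in\mathbb R^I$, let $\omega_0$ be its restriction to $I\setminus C$. We have $\operatorname{Var}(\omega^{\mathsf T}X_I)=\omega^{\mathsf T}G_{I,I}\omega+\operatorname{Var}(\omega_0^{\mathsf T}X_{I\setminus C}\mid X_B)$. Assumption 3(i) then gives

$$\|\omega\|^2\le K\,\omega^{\mathsf T}G_{I,I}\omega+K^2\|\omega_0\|^2. \tag{9}$$

**Step 3: the null.** Fix $I$. Suppose first that $\gamma_i\le2K^2\delta$ for some $i\in I\setminus C$. Take $f_i$ to be a leading right singular vector of $\widehat W_i$, and set the other coordinates to zero. Then $\mathsf T_I\le(2K^2+1)^2+1\le18K^6$.

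Otherwise, (8) gives $\|\widehat W_ib_i\|\ge\gamma_i/(2K)$ and $\|\widehat W_i\|\le3\gamma_i/2$ for all $i\in I\setminus C$. Choose $\omega\ne0$ with $\omega^{\mathsf T}\Sigma_{I,B}=0$, and put $f_i=\omega_ib_i$. The variable $\omega^{\mathsf T}X_I$ is independent of $X_B$, so $Wf=0$ by (7).

The numerator of (3) is then at most $2K^2\|\omega\|^2$. The denominator is at least $\|\omega_0\|^2/(9K^2)$. By (9), $\|\omega\|^2\le K^2\|\omega_0\|^2$. Hence $\mathsf T_I\le18K^6$, which proves (a).

**Step 4: a well-conditioned subset.** Under the hypothesis of (b), put $\sigma=\sigma_{r+1}(\Sigma_{A,B})$. Choose an admissible $I$ that maximizes $\det G_{I,I}$. This determinant is positive, since the vectors $(v_c)_{c\in C}$ are independent and the rank exceeds $r$.

For $i\in I\setminus C$, let $\Delta_i\le1$ be the distance from $v_i$ to the span of $(v_j)_{j\in I\setminus\{i\}}$. By maximality, every $v_j$ with $j\in A$ lies within $\Delta_i$ of this $r$-dimensional span. Hence $\sigma\le\sqrt{aK}\,\Delta_i$.

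Also, $\omega_i^2\Delta_i^2\le\omega^{\mathsf T}G_{I,I}\omega$. Substituting in (9), and using $\sigma^2\le aK$ and $K\ge2$, gives

$$\|\omega\|^2\le\Big(K+\frac{a^2K^3}{\sigma^2}\Big)\omega^{\mathsf T}G_{I,I}\omega\le\frac{a^2K^4}{\sigma^2}\,\omega^{\mathsf T}G_{I,I}\omega.$$

Thus $s:=\lambda_{\min}(G_{I,I})^{1/2}\ge30K^5L\delta$, and $\gamma_i\ge s$ for all $i\in I$.

**Step 5: nonlinear functions cannot hide the violation.** By the Schur product theorem, $(G_{I,I}-s^2\mathrm{Id})\circ G_{I,I}^{\circ(n-1)}\succeq0$, where $\circ$ is the entrywise product. That is, $G_{I,I}^{\circ n}\succeq s^2\operatorname{diag}(\gamma_i^{2n-2})$.

For any $f=(f_i)_{i\in I}$, let $p=\sum_{i\in I}\sum_{n=1}^m\beta_{in}p_{in}$. Then

$$\|p\|_2^2\ge s^2\sum_{i\in I}\sum_{n=1}^m\gamma_i^{2n-2}\beta_{in}^2.$$

Choose $h$ with $\Phi h=p$ and $\|h\|\le L\|p\|_2$. By (7), $\langle h,Wf\rangle=\|p\|_2^2$, so $\|p\|_2\le L\|Wf\|$. For $i\notin C$, the terms of degree above $m$ are controlled by $\gamma_i^{2m}\le e^{-m/K}$. With (8), this yields

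$$\sum_{i\in I\setminus C}\frac{\|W_if_i\|^2}{\gamma_i^2}\le\frac{L^2}{s^2}\|Wf\|^2+e^{-m/K}\|f\|^2. \tag{10}$$

**Step 6: power.** Let $\mathsf U$ and $\mathsf D$ be the numerator and denominator of (3). Then $\|f\|^2\le\mathsf U$ and $\|Wf\|^2\le2\delta^2\mathsf U$. Moreover,

$$\|\widehat W_i\|\ge\frac{\gamma_i}{2K^2},\qquad\|\widehat W_if_i\|^2\le2\|W_if_i\|^2+2\delta^2\|f_i\|^2.$$

Combining these bounds with (10) gives

$$\frac{\mathsf D}{\mathsf U}\le8K^4\Big(\frac{3L^2\delta^2}{s^2}+e^{-m/K}\Big)\le\frac8{K^6}\Big(\frac1{300}+\frac1{288}\Big)<\frac1{18K^6}.$$

The bound is uniform in $f$, so $\mathsf T_I>18K^6$. ∎

*Proof of Corollary 2.* Split the rows into $n_0$ batches of size $O(\lambda^{-2})$, large enough for Theorem 3 to give error probability at most $1/4$ for each query. By Hoeffding's inequality, a majority vote errs with probability at most $e^{-n_0/8}$. There are at most $k(M+1)^{2k}$ queries, so a union bound finishes the proof. ∎

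## E Lower Bounds

*Proof of Proposition 1.* (a) Start from the identity matrix. Choose $r-|C|+1$ disjoint pairs, each joining $A\setminus C$ to $B\setminus C$. Give all but the last pair correlation $1/2$. Give the last pair correlation $0$ under the null and $\theta$ under the alternative. The Kullback–Leibler divergence per uncorrupted row is $-\frac12\log(1-\theta^2)\le\theta^2$. Data processing and Pinsker's inequality give the claim.

(b) Every density is a total-variation limit of finite histograms $\sum_kp_k\bigotimes_i\mu_{ki}$, where each $\mu_{ki}$ is uniform on a bounded interval. Fix such a histogram, and let $t$ lie to the right of all its intervals. Partition $\mathbb R$ into intervals $I_k$ of standard Gaussian measure $p_k$.

Let $X_i=\sqrt{1-\varepsilon}\,U+\sqrt\varepsilon\,E_i$, where $U$ and the $E_i$ are independent standard Gaussians. This is a null model. With probability $1-\varepsilon$, channel $i$ draws from $\mu_{ki}$, where $X_i\in I_k$. Otherwise it outputs $t+e^{X_i}$. The second branch is recognizable and reveals $X_i$, so the channel is regular.

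As $\varepsilon\to0$, all $X_i$ lie in the same interval as $U$ with probability tending to one. The law of the records therefore converges to the histogram in total variation. For fixed $N$, rejection probabilities are continuous in total variation, which proves (b). ∎

## F Related Work

**Selection and measurement.** Dai et al. (2025) characterize ranks when whole rows are selected through linear scores. Our channels act on single entries and may also change their values. Harris and Drton (2013) allow unknown monotone distortions of a Gaussian vector, without self-masking or noise.

Hu and Schennach (2008) introduced operator methods that identify nonclassical measurement models from conditionally independent measurements of a common latent variable. Theorem 1 shares their use of completeness, but it allows an arbitrary $\Sigma$ and uses only pairs. The decoders resemble the bridge functions of Ying et al. (2025). Their test allows a non-Gaussian factor, but it concerns the one-factor null and assumes rates for the nuisance estimates.

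**Tools.** The Hermite expansion (1) goes back to Mehler and Lancaster. Estimating transformations that make all pairwise regressions linear is due to de Leeuw (1988), who also studied its effect on asymptotic inference for categorical scores. Criterion (2) adapts that idea to noisy and self-masked records, whose own regressions need not be linearizable.

Statistic (3) is related to the smallest additive principal components of Donnell et al. (1994). The Schur product step in Appendix D adapts the argument of Guo and Zhang (2019) for nonlinear correlation matrices. Proposition 1(b) is modeled on the hardness theorem of Shah and Peters (2020).
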